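# Binomial Thresholds without Independence: Near-Optimal Padding for Chance-Constrained Optimisation under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based planners often use one set of uncertainty samples both to choose a motion and to judge its safety. The binomial threshold of Brudermüller et al. (2024) keeps the padding of this test small, but its guarantee requires a form of independence between the solution and the samples. We remove this requirement. Lowering the threshold by slightly more than the *optimism* of the problem, *i.e.*, the expected number of violations that optimisation can hide, restores the full confidence for every optimiser. The result is non-asymptotic and needs no convexity, smoothness or data splitting. We show that a reduction by the optimism itself is necessary in the worst case. For large sample sizes at 95% confidence, the padding beyond the optimism is 1.666 standard deviations. Talagrand-type inequalities give 2.448, convex comparison with the binomial law gives at best 2.063, and no method can go below 1.645. The proof rests on an exact inequality comparing a family of Bernoulli processes with a single one.

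## 1 Introduction

A robot that plans under uncertainty can rarely exclude failure altogether. A chance constraint asks instead that the probability of failure be at most some level $\eta$. In practice, this probability is replaced by a count: a plan is accepted if it fails in at most $k_{\rm thresh}$ of $N$ sampled scenarios. The difference $\eta N-k_{\rm thresh}$ is the *padding*. It should be large enough to give a prescribed confidence $1-\beta$, and no larger.

In their planner CC-VPSTO, Brudermüller et al. (2024) use the largest threshold $k_{\rm binom}$ at which the binomial distribution function is at most $\beta$. Their main result (their Proposition 1) justifies this choice for a solution that is independent of the samples. The output of an optimiser is not independent of them, and they describe the resulting method as a heuristic. Apart from validation on fresh samples, they give two remedies. If all decisions behave identically outside an event of probability $\epsilon$, the guarantee holds at the weaker level $\eta+\epsilon$ (their Proposition 3). In general, a padding of $2NR+\sqrt{N\log(1/\beta)/2}$ suffices, where $R$ is a Rademacher complexity (their Corollary 1). This exceeds the binomial padding by order $\sqrt N$ even when $R=0$.

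We seek a threshold that *a)* is valid however the solution depends on the samples, *b)* equals $k_{\rm binom}$ when nothing can be overfitted, and *c)* otherwise pays little more than overfitting forces. We prove that

$$
k_{\rm thresh}\;\le\;k_{\rm binom}-\frac{1-k_{\rm binom}/N}{1-\eta-\beta}\,\rho \tag{1}
$$

meets these requirements, where $\rho$ is the optimism defined in Sec. 3.3. Our contributions are:

1. An exact comparison inequality for arbitrary families of Bernoulli processes driven by the same samples (Proposition 1).
2. Our main result: a threshold at least as large as (1), valid simultaneously for all accepted decisions (Proposition 3). Propositions 1 and 3 of Brudermüller et al. follow from the case $\rho=0$.
3. A lower bound showing that the coefficient of $\rho$ is nearly optimal (Proposition 4).
4. A padding in terms of Rademacher complexity that improves the known concentration bounds by order $\sqrt N$ (Proposition 5), and explicit thresholds for receding-horizon collision avoidance (Corollary 1).

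## 2 Related Work

Guarantees for the sample average approximation usually control the whole sampled feasible set. This can be done by a union bound over a finite set or a cover (Luedtke and Ahmed 2008), by a union bound over an independently generated pool (Dumouchelle et al. 2026), or by VC theory (Alamo et al. 2009). These bounds charge for the number of decisions even when the decisions are almost identical.

Scenario optimisation exploits the structure of the decision rule instead. For convex programs with discarded samples, Campi and Garatti (2011) obtain a binomial tail with a combinatorial prefactor. Romao et al. (2023) remove the prefactor for a particular discarding scheme. Garatti and Campi (2025) treat non-convex problems solved by consistent rules. Most recently, Calafiore (2026a,b) derives exact laws and sharp binomial tails for projective and LP-type rules, in terms of the number of samples that determine the decision. These results complement ours. They need no bound on $\rho$, but they impose conditions that a stochastic search such as CC-VPSTO need not satisfy.

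The results closest to ours concern the concentration of empirical processes. They give paddings whose leading terms are $\rho+c\sqrt{N\eta(1-\eta)}$. The sharp forms of Talagrand's (1996) inequality, due to Rio (2001) for classes of sets and Bousquet (2002) in general, have $c=\sqrt{2\log(1/\beta)}$. Convex comparison with binomial laws (Bentkus 2004; Marchina 2018) recovers a binomial tail up to a constant factor. Neither approach returns $k_{\rm binom}$ for a single decision. For Gaussian processes, the isoperimetric inequality (Borell 1975) has no such loss. It describes the limit for a fixed Donsker class, but gives no guarantee at finite $N$. To our knowledge, Proposition 3 is the first bound in terms of the expected supremum that reduces exactly to the binomial test.

Our proof borrows several ideas. Proposition 1 is in the spirit of Harper's (1966) isoperimetric theorem, and of the threshold theorems of Margulis (1974) and Tillich and Zémor (2000), where every boundary point is assumed to have many ways of crossing the boundary. Its induction resembles those of Bobkov (1997) and Keevash (2008). Proposition 2 combines Haldane's (1945) estimator for inverse sampling with the classical reverse-submartingale property of empirical suprema.

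## 3 Problem Formulation

### 3.1 Preliminaries

Let $\Delta$ model the uncertainty, let $X$ be the set of decisions, and let $g(x,\delta)>0$ mean that $x$ fails in scenario $\delta$. All spaces are standard Borel and all functions and indexed families are jointly Borel. The suprema below are then measurable for the completed probability measures. We fix $\eta,\beta\in(0,1)$ with $\eta+\beta<1$, and write $q=1-\eta$.

### 3.2 Chance-Constrained Optimisation

With $V(x)=P_{\delta\sim\Delta}[g(x,\delta)>0]$, the problem is to minimise a cost $J(x)$ subject to $V(x)\le\eta$. Given i.i.d. samples $D=\{\delta_i\}_{i=1}^N$, its surrogate is

$$
\min_{x\in X}J(x)\quad\text{s.t.}\quad s_N(x;D):=\sum_{i=1}^N\mathbf 1_{g(x,\delta_i)>0}\le k. \tag{2}
$$

Let $X_\eta=\{x:V(x)>\eta\}$ be the set of infeasible decisions, which we may assume nonempty.

**Definition 1.** An integer threshold $k$ is *sound* if
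$$P[\exists x\in X_\eta:\ s_N(x;D)\le k]\le\beta.$$

Under a sound threshold, every algorithm has probability at most $\beta$ of returning an infeasible point that satisfies the constraint in (2). The algorithm may be randomised, may stop early, and may inspect the samples arbitrarily often.

### 3.3 Optimism of the Violation Count

To certify level $\eta$, it is enough to follow a part of probability $\eta$ of each violation event. Since $\Delta$ may have atoms, we attach independent uniform marks $u_i\in[0,1]$ to the samples and write $\omega_i=(\delta_i,u_i)$. The marks appear only in the analysis.

**Definition 2.** A *trimming* is a family of events $A_x\subseteq\{(\delta,u):g(x,\delta)>0\}$, $x\in X_\eta$, each of probability $\eta$. Its *optimism* is

$$
\rho=E\max_{x\in X_\eta}\Big(\eta N-\sum_{i=1}^N\mathbf 1_{A_x}(\omega_i)\Big)\ \ge 0 .
$$

A trimming always exists, for instance

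$$
A_x=\{(\delta,u):g(x,\delta)>0,\ u\le\eta/V(x)\}, \tag{3}
$$

and our results hold for every trimming. We also use the untrimmed quantity

$$
\rho_0=E\sup_{x\in X_\eta}\big(NV(x)-s_N(x;D)\big).
$$

Let $f_x=\mathbf 1_{g(x,\cdot)>0}$, let $\sigma_i$ be independent uniform signs, and let $R=\frac1N E\max_{x\in X}\sum_i\sigma_if_x(\delta_i)$ be the Rademacher complexity. Symmetrisation (Mohri et al. 2018, proof of Theorem 3.3) gives

$$
\rho_0\le 2NR,\qquad \rho\le 2E\max_{x\in X_\eta}\sum_{i=1}^N\sigma_i\mathbf 1_{A_x}(\omega_i). \tag{4}
$$

## 4 Sample Average Approximation

For an integer $t$, let $C_n(t)=P[\mathrm{Bin}(n,\eta)\le t]$. Extend $C_n$ to real $t$ by linear interpolation. It equals $0$ for $t\le-1$, equals $1$ for $t\ge n$, and is strictly increasing in between. Pascal's rule extends by linearity:

$$
C_{n+1}(t+1)=q\,C_n(t+1)+\eta\,C_n(t),\qquad t\in\mathbb R. \tag{5}
$$

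### 4.1 Sample Average Approximation as a Family of Bernoulli Processes

Each decision defines a Bernoulli process on the infinite i.i.d. sequence $\omega_1,\omega_2,\dots$, and these processes are dependent in an arbitrary way. We first show that once such a family is as likely to reach a target as a single process, it stays so at all larger sample sizes.

**Proposition 1.** *Let $(B_x)$ be a nonempty family of events with $P[B_x]\ge q$, and let $(m_x)$ be integers. Define*

$$
\mathcal E_n=\Big\{\exists x:\ \sum_{i=1}^n\mathbf 1_{B_x}(\omega_i)\ge m_x\Big\}.
$$

*For every integer $n\ge0$ and every real $t>-1$,*

$$
P[\mathcal E_n]\ge C_n(t)\quad\Longrightarrow\quad P[\mathcal E_{n+1}]\ge C_{n+1}(t+1).
$$

*Proof.* We use induction on $n$, for all choices of targets $(m_x)$ at once. Write $a=P[\mathcal E_n]$ and $b=P[\mathcal E_{n+1}]$. Replacing $t$ by $\min(t,n)$ and then increasing it if necessary, we may assume $a=C_n(t)$ with $-1<t\le n$.

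Let $c$ be the probability of the event obtained from $\mathcal E_n$ by lowering every target by one. If this event occurs and $\mathcal E_n$ does not, some $x$ is exactly one short. The next sample then completes its target with probability at least $q$. Hence
$$b\ge a+q(c-a)=qc+\eta a.$$

Suppose that $b<C_{n+1}(t+1)$, and define $c'$ by $b=qc'+\eta a$. By (5),

$$
a\le c\le c'<C_n(t+1)\le1. \tag{6}
$$

If $n=0$, then $\mathcal E_0$ is deterministic and $a>0$. Thus $a=1$, contradicting (6).

Let $n\ge1$. Define $\phi:[0,1]\to[0,1]$ by
$$\phi(C_n(s))=C_{n-1}(s-1),\qquad s\in\mathbb R.$$
On $[C_n(i-1),C_n(i)]$, for $i=0,\dots,n$, this function is linear with slope

$$
\frac{\binom{n-1}{i-1}\eta^{i-1}q^{n-i}}{\binom ni\eta^iq^{n-i}}=\frac{i}{n\eta}.
$$

So $\phi$ is convex, nondecreasing, and strictly increasing on $[C_n(0),1]$. The induction hypothesis gives $P[\mathcal E_{n-1}]\le\phi(P[\mathcal E_n])$ for any targets; this is trivial when the left side is zero.

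Now condition on $\omega_1=y$, and let $a(y)$ and $b(y)$ be the conditional probabilities of $\mathcal E_n$ and $\mathcal E_{n+1}$. As the samples are i.i.d., these are the probabilities of $\mathcal E_{n-1}$ and $\mathcal E_n$ for the targets $m_x-\mathbf 1_{B_x}(y)$. Hence $a(y)\le\phi(b(y))$. The new targets lie between $m_x-1$ and $m_x$, so also $a\le b(y)\le c$.

Thus $b(\omega_1)$ takes values in $[a,c']$ and has mean $qc'+\eta a$. Bounding $\phi$ by its chord over this interval,

$$
a=E\,a(\omega_1)\le E\,\phi(b(\omega_1))\le q\,\phi(c')+\eta\,\phi(a).
$$

Since $t+1>0$, (6) gives $\phi(c')<\phi(C_n(t+1))=C_{n-1}(t)$. Also $\phi(a)=C_{n-1}(t-1)$. By (5),

$$
a<q\,C_{n-1}(t)+\eta\,C_{n-1}(t-1)=C_n(t)=a,
$$

a contradiction. ∎

The next result converts probabilities at larger sample sizes into an expectation at size $N$.

**Proposition 2.** *For a nonempty family of events $(B_x)$, let $W_n=\max_x\sum_{i\le n}\mathbf 1_{B_x}(\omega_i)$. For all integers $m\ge0$ and $N\ge1$,*

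$$
E\min(W_N,m)\ \ge\ m\sum_{n\ge N}\frac{N}{n(n+1)}\,P[W_{n+1}>m],
$$

*with equality if the family has one member.*

*Proof.* Let $a_n=E\min(W_n,m)$. Delete one of $n+1$ samples uniformly at random. If $W_{n+1}>m$, the maximum count remains at least $m$. Otherwise, a maximising $x$ retains on average $\frac n{n+1}W_{n+1}$ of its samples. Therefore

$$
a_n\ge\frac n{n+1}\,a_{n+1}+\frac m{n+1}P[W_{n+1}>m],
$$

with equality for a single event. Divide by $n$, sum over $n\ge N$, and use $a_n/n\to0$. ∎

### 4.2 Confidence-Bounded Surrogate Constraint without Independence

Assume $q^N\le\beta$, so that
$$j:=k_{\rm binom}=\max\{k\in\mathbb N:C_N(k)\le\beta\}$$
exists. Let $k^\star\in[j,j+1)$ solve $C_N(k^\star)=\beta$. Put $\ell=N-j-1$. Then $\ell\ge1$, because $C_N(N-1)\ge q>\beta$. With $S_N\sim\mathrm{Bin}(N,q)$, define

$$
h=E\min(1,S_N/\ell),\qquad \kappa=\frac1{h-C_N(j)},\qquad L=\sum_{i=0}^jC_N(i). \tag{7}
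$$

These numbers depend only on $(\beta,N,\eta)$.

**Proposition 3 (Main result).** *For any $X$, $g$ and $\Delta$, and any trimming with optimism $\rho$, every integer*

$$
k\ \le\ k^\star-\min\Big\{\kappa\rho,\ \frac{\rho+L}{h}\Big\} \tag{8}
$$

*is sound. Moreover $1\le\kappa\le(1-k_{\rm binom}/N)/(1-\eta-\beta)$, so every threshold satisfying (1) is sound.*

*Proof.* Since $P[S_N>\ell]=C_N(j)\le\beta$,

$$
1\ \ge\ h-C_N(j)=\frac{E[S_N\mathbf 1_{S_N\le\ell}]}{\ell}\ \ge\ \frac{N(q-\beta)}{N-j}.
$$

This proves the bounds on $\kappa$.

Suppose that an integer $k\le k^\star$ is not sound. Then $0\le k\le j$. Put $m=N-k-1\ge\ell$ and $\theta=k^\star-j$. Let $B_x$ be the complement of $A_x$, and define $W_n$ as in Proposition 2. Let $S_n\sim\mathrm{Bin}(n,q)$ be the count for one fixed member of this family. Then $W_N\ge S_N$ and $\rho=E[W_N-S_N]$.

If $x\in X_\eta$ satisfies $s_N(x;D)\le k$, then at least $N-k$ samples lie in $B_x$. Hence

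$$
P[W_N>m]>\beta=(1-\theta)P[S_N>\ell]+\theta P[S_N>\ell-1]. \tag{9}
$$

Apply Proposition 1 repeatedly, with all targets equal to $m+1$, starting from $t=k^\star$. For every $n\ge N$ we obtain

$$
P[W_n>m]\ge C_n(k^\star+n-N)=(1-\theta)P[S_n>\ell]+\theta P[S_n>\ell-1]. \tag{10}
$$

For integers $i\ge0$, define

$$
T(i)=E\min(S_N,i),\qquad w(i)=\sum_{n\ge N}\frac N{n(n+1)}P[S_{n+1}>i].
$$

The equality case of Proposition 2 gives $T(i)=i\,w(i)$. In particular $w(\ell-1)\ge w(\ell)=h$. By Proposition 2, (10) and the identity $m-\ell+\theta=k^\star-k$,

$$
\begin{aligned}
E\min(W_N,m)&\ge m\big[(1-\theta)w(\ell)+\theta w(\ell-1)\big]\\
&\ge(1-\theta)T(\ell)+\theta T(\ell-1)+(k^\star-k)h .
\end{aligned}
$$

Add (9), and use $T(i+1)-T(i)=P[S_N>i]=C_N(N-i-1)$. This gives

$$
E\min(W_N,m+1)>(1-\theta)T(\ell+1)+\theta T(\ell)+(k^\star-k)h .
$$

Since $W_N\ge S_N$, we have $\rho\ge E\min(W_N,m+1)-T(m+1)$. Consequently

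$$
\rho>(k^\star-k)h-\Big(\sum_{i=k}^{j-1}C_N(i)+\theta\,C_N(j)\Big).
$$

The bracket is at most $(k^\star-k)C_N(j)$, and it is also at most $L$. Thus $k^\star-k<\kappa\rho$ and $k^\star-k<(\rho+L)/h$, so (8) fails. ∎

**Remark 1.** For a single decision, $\rho=0$ and (8) is Proposition 1 of Brudermüller et al. (2024). More generally, their threshold is sound *without modification* whenever $\rho\le(k^\star-k_{\rm binom})/\kappa$.

### 4.3 Limitation of Any Threshold

**Proposition 4.** *Let $r,k\ge0$ be integers with $k>k_{\rm binom}-r$. There is a problem with $\rho\le r$ and $\rho_0\le r$ for which, with probability greater than $\beta$, every minimiser of (2) is infeasible.*

*Proof.* Since $C_N(k+r)>\beta$, we can choose $\eta'\in(\eta,1)$ with $P[\mathrm{Bin}(N,\eta')\le k+r]>\beta$. Let $\Delta$ be uniform on $[0,1]$. Take one decision of cost $1$ that never fails, together with decisions $x\in[0,1]^r$ of cost $0$ and

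$$
g(x,\delta)=\mathbf 1\{\delta\le\eta',\ \delta\notin\{x_1,\dots,x_r\}\}.
$$

All decisions of cost $0$ have $V(x)=\eta'$. If $Y'$ samples lie in $[0,\eta']$, the smallest count among them is almost surely $(Y'-r)_+$. So every minimiser is infeasible when $Y'\le k+r$, and $\rho_0=E\min(Y',r)\le r$. Replacing $\eta'$ by $\eta$ in the violation events gives a trimming, with $\rho\le r$ for the same reason. ∎

For an integer $0\le r\le k_{\rm binom}$, let $K(r)$ be the largest threshold that is sound for all problems with optimism at most $r$. Propositions 3 and 4 give

$$
\lfloor k^\star-\kappa r\rfloor\ \le\ K(r)\ \le\ k_{\rm binom}-r. \tag{11}
$$

The two sides are equal whenever $(\kappa-1)r\le k^\star-k_{\rm binom}$.

### 4.4 Relationship with the Rademacher Bound

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Set

$$
\tau=\sqrt{N\eta(1-\eta)},\qquad z_\beta=\Phi^{-1}(1-\beta),\qquad c_\beta=(1-\beta)z_\beta+\varphi(z_\beta).
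$$

**Proposition 5.** *Fix $\eta$, $\beta$ and $c>c_\beta$. Take an arbitrary problem for each $N$, and let $\bar\rho=o(N)$ be an upper bound on either $\rho$ or $\rho_0$. For all large $N$, every integer*

$$
k\le\eta N-\bar\rho-c\,\tau
$$

*is sound. The statement is false for $c<z_\beta$.*

The proof is in Appendix A.1. If $R\to0$, we may take $\bar\rho=2NR$ by (4). This keeps the complexity term in Corollary 1 of Brudermüller et al. (2024), and replaces their term $\sqrt{N\log(1/\beta)/2}$ by almost exactly the binomial padding.

## 5 Trajectory Optimisation with Chance Constraints

To apply Proposition 3, one needs an upper bound on $\rho$. In receding-horizon control, $X$ can be a neighbourhood of the previous plan. If the samples are drawn afresh at each step, our results apply conditionally on the past. Brudermüller et al. (2024) express the similarity of such plans through the following condition, which always holds with $\epsilon=1$.

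**Assumption 1.** There are events $U_0\subseteq U_1$ with $P[U_1\setminus U_0]\le\epsilon$ such that $U_0\subseteq\{g(x,\cdot)>0\}\subseteq U_1$ for all $x\in X$.

**Proposition 6.**

*(a) For every problem, the trimming (3) has $\rho\le8NR$.*

*(b) Suppose Assumption 1 holds. Suppose also that the functions $f_x$ produce at most $e^{\psi(n)}$ patterns on any $n$ scenarios, where $\psi$ is concave and nondecreasing on $[0,\infty)$. Then some trimming has*

$$
\rho\le\sqrt{2\epsilon N\big(\psi(\epsilon N)+\log(1+\epsilon N)\big)} .
$$

The proof uses standard tools and is in Appendix A.2.

**Corollary 1.** *Let a ball-shaped robot avoid $M$ ball-shaped obstacles at $H$ time instants. Let its centre at each instant be an affine function of $x\in X\subseteq\mathbb R^p$. Under Assumption 1, every integer*

$$
k\le k^\star-\kappa\sqrt{2\epsilon N\Big(p\log\big(16e(1+\epsilon NMH/p)\big)+\log(1+\epsilon N)\Big)}
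$$

*is sound.*

*Proof.* The collision pattern on $n$ scenarios is determined by the signs of $nMH$ polynomials of degree at most two in $x$. By Warren's bound, in the form of Goldberg and Jerrum (1995), $s\ge p$ such polynomials have at most $(16es/p)^p$ sign vectors. Apply Propositions 6(b) and 3 with $\psi(n)=p\log(16e(1+nMH/p))$. ∎

**Remark 2.** Proposition 3 of Brudermüller et al. (2024) also follows from the case $\rho=0$. Restrict $X$ to the decisions with $V(x)>\eta+\epsilon$. If there are any, then $P[U_0]>\eta$, and one subevent of $U_0\times[0,1]$ trims all of them. To reach level $\eta$, their result lowers the threshold by about $\epsilon N$. Corollary 1 lowers it by order $\sqrt{\epsilon Np}$, up to logarithms. Their bound can still be the better one when $\epsilon N$ is small.

## 6 Numerical Comparison

Table 1 evaluates (7) at the sample size used for online planning by Brudermüller et al. (2024). For $\eta=0.05$ and $\eta=0.1$, the two sides of (11) agree for every integer $0\le r\le k_{\rm binom}$. In these cases Proposition 3 gives exactly the best threshold.

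**Table 1.** Constants for $N=100$ and $\beta=0.05$.

| $\eta$ | $k_{\rm binom}$ | $k^\star$ | $\kappa$ |
|---|---|---|---|
| 0.05 | 1 | 1.16 | 1.07 |
| 0.10 | 4 | 4.78 | 1.08 |
| 0.20 | 13 | 13.09 | 1.13 |

Table 2 compares the asymptotic padding beyond the complexity term. Its third row is the best value obtainable from convex domination by the centred binomial law alone. Indeed, replacing an upper tail of mass just above $\beta$ by its conditional mean preserves that domination, and moves the quantile to this mean.

**Table 2.** Coefficient of $\tau$ in the padding.

| Method | Coefficient | $\beta=0.05$ | $\beta=0.01$ |
|---|---|---|---|
| Brudermüller et al., Corollary 1, at $\eta=0.1$ | $\sqrt{\log(1/\beta)/(2\eta q)}$ | 4.080 | 5.058 |
| Rio; Bousquet | $\sqrt{2\log(1/\beta)}$ | 2.448 | 3.035 |
| Limit of convex comparison | $\varphi(z_\beta)/\beta$ | 2.063 | 2.665 |
| **Proposition 5** | $c_\beta$ | **1.666** | **2.330** |
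| Lower bound | $z_\beta$ | 1.645 | 2.326 |

## 7 Discussion and Future Work

Proposition 3 reduces the choice of a threshold to bounding one expectation. That expectation depends on the distribution, and the explicit bounds of Sec. 5 will usually be too large at $N=100$. Since the planner has a generative model, estimating $\rho$ by simulation is a natural next step. The estimation error would have to be included in the confidence.

A small gap also remains between $z_\beta$ and $c_\beta$, and between the two sides of (11). We do not know whether Proposition 5 holds for every $c>z_\beta$.

## 8 Conclusion

The binomial threshold can be made valid for solutions that depend arbitrarily on the samples, with no loss of confidence and no increase in the risk level. It suffices to lower it by $\kappa\rho$, where $\kappa$ is close to one for small $\eta$ and $\beta$. Up to rounding, a reduction by $\rho$ is unavoidable in the worst case.

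## References

Alamo T, Tempo R and Camacho EF (2009) Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Trans. Automat. Control* 54.

Bentkus V (2004) On Hoeffding's inequalities. *Ann. Probab.* 32.

Bobkov SG (1997) An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25.

Borell C (1975) The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Bousquet O (2002) A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.

Brudermüller L, Berger GO, Jankowski J, Bhattacharyya R, Calinon S, Jungers RM and Hawes N (2024) CC-VPSTO: Chance-constrained via-point-based stochastic trajectory optimisation for online robot motion planning under uncertainty. arXiv:2402.01370.

Calafiore GC (2026a) Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

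Calafiore GC (2026b) Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Campi MC and Garatti S (2011) A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.* 148.

Dumouchelle J, Yao S, Basciftci B and Serra T (2026) Optimization for one, feasibility for most: decoupling optimization from feasibility in chance-constrained programs. arXiv:2610.19027.

Garatti S and Campi MC (2025) Non-convex scenario optimization. *Math. Program.* 209.

Goldberg PW and Jerrum MR (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.

Haldane JBS (1945) On a method of estimating frequencies. *Biometrika* 33.

Harper LH (1966) Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory* 1.

Keevash P (2008) Shadows and intersections: stability and new proofs. *Adv. Math.* 218.

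Luedtke J and Ahmed S (2008) A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.* 19.

Marchina A (2018) Comparison inequalities for suprema of bounded empirical processes. *Electron. Commun. Probab.* 23.

Margulis GA (1974) Probabilistic characteristics of graphs with large connectivity. *Probl. Peredachi Inf.* 10.

Mohri M, Rostamizadeh A and Talwalkar A (2018) *Foundations of Machine Learning*, 2nd edition. MIT Press.

Rio E (2001) Inégalités de concentration pour les processus empiriques de classes de parties. *Probab. Theory Relat. Fields* 119.

Romao L, Papachristodoulou A and Margellos K (2023) On the exact feasibility of convex scenario programs with discarded constraints. *IEEE Trans. Automat. Control* 68.

Talagrand M (1996) New concentration inequalities in product spaces. *Invent. Math.* 126.

Tillich JP and Zémor G (2000) Discrete isoperimetric inequalities and the probability of a decoding error. *Combin. Probab. Comput.* 9.

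## Appendix A: Additional Proofs

### A.1 Proof of Proposition 5

Let $Y=N-S_N\sim\mathrm{Bin}(N,\eta)$. From (7),
$$1-h=E(Y-j-1)_+/\ell,\qquad L=E(j+1-Y)_+.$$
For a standard normal $\xi$, we have $E(\xi+z_\beta)_+=c_\beta>0$ and $E(-\xi-z_\beta)_+=c_\beta-z_\beta$. The central limit theorem and the uniform integrability of $(Y-\eta N)/\tau$ therefore give

$$
k^\star=\eta N-z_\beta\tau+o(\tau),\quad L=(c_\beta-z_\beta)\tau+o(\tau),\quad \frac1h=1+\frac{(c_\beta+o(1))\tau}{qN}. \tag{12}
$$

If $\rho\le\bar\rho=o(N)$, the right side of (8) is at least $\eta N-\bar\rho-(c_\beta+o(1))\tau$. This proves the claim for $\rho$.

Now let $\rho_0\le\bar\rho$, and suppose that $k\le\eta N-\bar\rho-c\tau$ is not sound. Put $\eta'=\eta+N^{-1/4}$ and $\beta'=\beta-e^{-2\sqrt N}$. If a decision with $V(x)>\eta'$ is accepted, the supremum defining $\rho_0$ exceeds its mean by at least $N^{3/4}$. Changing one sample changes this supremum by at most one. By McDiarmid's inequality, the event has probability at most $e^{-2\sqrt N}$.

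Hence the family $B_x=\{g(x,\cdot)\le0\}$, indexed by the decisions with $\eta<V(x)\le\eta'$, satisfies $P[W_N>m]>\beta'$ for $m=N-k-1$. For large $N$, define $\ell'$, $h'$ and $S_n'$ as before, using $(\beta',N,\eta')$. Proposition 1 at level $\eta'$ gives $P[W_n>m]\ge P[S'_n>\ell']$ for all $n\ge N$. Proposition 2 and its equality case then give $EW_N\ge mh'$.

On the other hand, $EW_N\le qN+\bar\rho$, since $V(x)>\eta$ throughout the family. As $(\beta',\eta')\to(\beta,\eta)$, the expansion of $1/h$ in (12) also holds for $1/h'$. Therefore

$$
N-k-1\le\frac{qN+\bar\rho}{h'}=qN+\bar\rho+(c_\beta+o(1))\tau .
$$

For large $N$, this contradicts $N-k\ge qN+\bar\rho+c\tau$.

Finally, let $c<z_\beta$, and take any integers $0\le r=o(N)$. For large $N$ we have $\lfloor\eta N-r-c\tau\rfloor>k_{\rm binom}-r\ge0$. Proposition 4 gives a counterexample with $\bar\rho=r$. ∎

### A.2 Proof of Proposition 6

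*(a)* Write $\lambda_x=\eta/V(x)$ and fix $x_0\in X_\eta$. Decompose

$$
\mathbf 1_{A_x}=(f_x-f_{x_0})\mathbf 1_{u\le\lambda_x}+f_{x_0}\mathbf 1_{u\le\lambda_x}.
$$

We bound the expected maximum of the signed sum for each part. Order the samples by increasing mark.

The first part contributes at most $E\max_{0\le n\le N}Q_n$, where
$$Q_n=\max_{x\in X_\eta}\sum_{i\le n}\sigma_i(f_x-f_{x_0})(\delta_i)\ge0.$$
At the first $n$ with $Q_n>t$, the remaining signed sum of a maximising $x$ is nonnegative with conditional probability at least $1/2$. Thus $P[\max_nQ_n>t]\le2P[Q_N>t]$ for $t\ge0$, which is Lévy's inequality. Integrating gives $E\max_nQ_n\le2EQ_N\le2NR$.

For the second part, let $\mu(v)$ be the expected absolute value of a simple random walk after an independent $\mathrm{Bin}(N,v)$ number of steps. This function is continuous and nondecreasing. Let $v_-$ and $v_+$ be the infimum and supremum of $V$ on $X_\eta$.

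Samples with $u_i\le\eta/v_+$ contribute a centred term that does not depend on $x$. Samples with $f_{x_0}(\delta_i)=1$ and $\eta/v_+<u_i\le\eta/v_-$ form a simple random walk. By Lévy's inequality, its expected maximum is at most
$$\mu\big(V(x_0)(\eta/v_--\eta/v_+)\big).$$
As $V(x_0)\to v_-$, this tends to a value at most $\mu(v_+-v_-)$.

For any two decisions $x$ and $x'$,
$$NR\ge\tfrac12\mu(P[f_x\ne f_{x'}])\ge\tfrac12\mu(|V(x)-V(x')|).$$
Hence $\mu(v_+-v_-)\le2NR$, and (4) yields $\rho\le2(2NR+2NR)=8NR$.

*(b)* If $P[U_0]\ge\eta$, take $A_x=U_0\times[0,\eta/P[U_0]]$ for all $x$. Then $\rho=0$. Otherwise take

$$
A_x=(U_0\times[0,1])\cup\big((\{f_x=1\}\setminus U_0)\times[0,\lambda_x]\big),\qquad \lambda_x=\frac{\eta-P[U_0]}{V(x)-P[U_0]} .
$$

Let $\nu$ be the number of samples in $U_1\setminus U_0$, so that $E\nu\le\epsilon N$. The other samples contribute to (4) a centred term that does not depend on $x$. On the $\nu$ remaining samples, the events $A_x$ produce at most $(1+\nu)e^{\psi(\nu)}$ patterns.

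Massart's lemma (Mohri et al. 2018, Theorem 3.7) bounds the expected maximum of $\sum_i\sigma_iv_i$, over $s$ vectors $v\in\{-1,1\}^\nu$, by $\sqrt{2\nu\log s}$. Applying it to the patterns of $2\cdot\mathbf 1_{A_x}-1$ gives

$$
\rho\le E\sqrt{2\nu\big(\psi(\nu)+\log(1+\nu)\big)} .
$$

The Cauchy–Schwarz inequality, followed by Jensen's inequality for the concave function $n\mapsto\psi(n)+\log(1+n)$, completes the proof. ∎
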